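# Sharp Rates for the Generalization Error of Gaussian Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niyogi and Girosi showed that a Gaussian Radial Basis Function network with $n$ nodes, fitted by least squares to $l$ examples in $k$ dimensions, has generalization error $O(1/n)+O(\sqrt{(nk\ln(nl)-\ln\delta)/l})$. For the same networks and the same estimator we prove the bound

$$O\left(\frac1{n^2}+\min\left\{\frac{(k\Lambda)^{1/3}}{l^{2/3}},\frac1{\sqrt l}\right\}+\frac{\ln(2/\delta)}{l}\right),\qquad \Lambda=\ln\left(e+\min\left\{k,\frac{\ln l}{\ln 2k}\right\}\right).$$

The input distribution is arbitrary, and the constant does not depend on the dimension. We also prove a lower bound of the same form with $\Lambda$ replaced by 1. The worst-case error is therefore determined up to constants when $k$ is fixed, and also when $l$ is polynomial in $k$. In all other cases it is determined up to a factor of order $(\ln\ln l)^{1/3}$.

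## 1 Introduction

A network trained on examples can miss its target for two reasons. It may have too few nodes to represent the target, and the examples may be too few to identify it. Niyogi and Girosi [1] studied both effects together for Gaussian Radial Basis Functions, with targets that are convolutions of the Gaussian with a signed measure of bounded total variation. At the best network size, their bound is of order $(k\ln l/l)^{1/3}$. They observed that Barron [2] had a better rate for sigmoidal networks, and they asked for lower bounds.

Later work improves their estimate. Complexity regularization [3] and Rademacher averages [4] raise the exponent of $l$ from $1/3$ to $1/2$. Discrepancy theory [8, 9, 11] gives much smaller approximating networks, and counting the parameters of those networks leads to $(k\ln l/l)^{2/3}$ for a carefully chosen $n$. These are upper bounds, and they leave the following questions.

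*If nothing is known about the distribution of the inputs, how many nodes and how many examples are really necessary? What does the dimension cost? Is the best rate lost when the network is much larger than it needs to be?*

We answer these questions with upper and lower bounds that agree up to the factor $\Lambda^{1/3}$. In fixed dimension the error is of order $n^{-2}+l^{-2/3}$, with no logarithm. The dimension enters through its cube root. The estimation term does not grow with $n$.

Sections 2 and 3 set up the problem, and section 4 states the results. Section 5 comments on them and compares them with earlier work. Section 6 derives consequences for the choice of network size, and section 7 concludes. The proofs are in appendices C and D.

## 2 Definitions and Statement of the Problem

### 2.1 The Expected Risk and the Regression Function

Let $P$ be a probability distribution on $R^k\times[-M,M]$. The *expected risk* of a function $f$ and the *regression function* are

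$$I[f]=E[(y-f(x))^2],\qquad f_0(x)=E[y|x].$$

They are related by

$$I[f]-I[f_0]=\|f_0-f\|^2_{L^2(P)}.\tag{1}$$

We call this quantity the *generalization error* of $f$.

### 2.2 The Empirical Risk

The learner receives $l$ independent examples $(x_i,y_i)$ drawn from $P$, and forms the *empirical risk*

$$I_{\rm emp}[f]=\frac1l\sum_{i=1}^l(y_i-f(x_i))^2.$$

Given a hypothesis class $H_n$, it returns a minimizer $\hat f_{n,l}$ of $I_{\rm emp}$ over $H_n$. The minimum need not be attained, so our result also covers approximate minimizers.

## 3 Stating the Problem for Radial Basis Functions

Fix a width $\sigma>0$ and let $G(x)=e^{-|x|^2/2\sigma^2}$. The classes considered in [1] are

$$\mathcal F=\{\lambda*G:\ |\lambda|_{R^k}\le M\},$$

$$H_n=\Big\{\sum_{i=1}^n\beta_iG(\cdot-t_i):\ t_i\in R^k,\ \sum_{i=1}^n|\beta_i|\le M\Big\}.$$

Here $\lambda$ is a signed Radon measure and $|\lambda|_{R^k}$ is its total variation. The class $\mathcal F$ is convex and symmetric, and it contains every $H_n$. We have given $G$ height 1; other heights are treated in section 5.2.

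The rate will be expressed through

$$\Lambda(k,l)=\ln\left(e+\min\left\{k,\frac{\ln l}{\ln2k}\right\}\right),\qquad 
\omega(k,l)=\min\left\{\left(\frac{k\,\Lambda(k,l)}{l^2}\right)^{1/3},\frac1{\sqrt l}\right\}.$$

## 4 Main Result

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $k,l\ge1$ and $0<\delta<1$, and let $P$ be any distribution on $R^k\times[-M,M]$. With probability at least $1-\delta$, simultaneously for all $n\ge1$,*

$$\|f_0-\hat f_{n,l}\|^2_{L^2(P)}\le\inf_{f\in\mathcal F}\|f_0-f\|^2_{L^2(P)}+CM^2\left[\frac1{n^2}+\omega(k,l)+\frac{\ln(2/\delta)}l\right].$$

*If $\hat f_{n,l}$ minimizes the empirical risk over $H_n$ only to within $\kappa$, the bound increases by $2\kappa$.*

In [1] it is assumed that $f_0\in\mathcal F$, in which case the infimum vanishes. The next theorem shows that the remaining terms are needed even under that assumption.

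**Theorem 4.2** *There is an absolute constant $c>0$ with the following property. Let $k,l\ge1$ and $0<\delta\le1/8$, and let $\tilde f$ be any estimator based on $l$ examples. There is a distribution $P$ on $R^k\times[-M,M]$ with $f_0\in\mathcal F$ such that, with probability at least $\delta$,*

$$\|f_0-\tilde f\|^2_{L^2(P)}\ge cM^2\left[\min\left\{\frac{k^{1/3}}{l^{2/3}},\frac1{\sqrt l}\right\}+\min\left\{1,\frac{\ln(1/\delta)}l\right\}\right].$$

*If $\tilde f$ always belongs to $H_n$, the statement holds with $1/n^2$ added inside the brackets.*

Theorem 4.1 is proved in appendix C, and Theorem 4.2 in appendix D.

## 5 Remarks

### 5.1 Observations on the Main Result

- We have $\Lambda\le\ln(e+k)$. Hence in every fixed dimension the two theorems match in $n$, $l$ and $\delta$. The truncation at 1 in Theorem 4.2 is immaterial, since the error of $\hat f_{n,l}$ never exceeds $4M^2$.

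- If $l\le(2k)^A$, then $\Lambda\le\ln(e+A)$. For polynomial sample sizes the theorems therefore match in $k$ as well. The rate changes from $k^{1/3}l^{-2/3}$ to $l^{-1/2}$ when $k$ reaches $\sqrt l$.

- When $k$ grows and $l$ grows faster than every power of $k$, a gap of $\Lambda^{1/3}=O((\ln\ln l)^{1/3})$ remains. We have not closed it.

- Theorem 4.1 makes no assumption on $f_0$. The network competes, with leading constant 1, against the best element of $\mathcal F$.

### 5.2 Extensions

- The Gaussian in [1] has an arbitrary height $V$. After dividing by $M\max\{1,V\}$, the responses lie in $[-1,1]$, and the classes are our classes with $M=1$, multiplied by $\min\{1,V\}$. Appendix C applies unchanged to these smaller classes. Theorem 4.1 therefore holds with $M\max\{1,V\}$ in place of $M$. Rescaling the targets in appendix D gives Theorem 4.2 with $M\min\{1,V\}$.

- The proof controls all of $\mathcal F$ on a single event. The number of nodes may therefore be chosen after seeing the data. As in [1], we do not address the computational cost of minimizing the empirical risk.

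### 5.3 Connections with Other Results

- Barron [2], for sigmoidal units, and Krzyżak and Linder [3], for radial units, obtain estimation terms of order $n\ln l/l$ in fixed dimension. With an approximation error of $1/n$ this gives $(\ln l/l)^{1/2}$. Rademacher bounds for kernel classes [4] give $1/n+l^{-1/2}$ with no dependence on $k$. General results on convex hulls [6, 7] improve the exponents by amounts that vanish as $k$ grows.

- The approximation rate $1/n^2$ is essentially known. Phillips and Tai [8] prove it in the uniform norm up to factors involving $k$ and $\ln n$, and Tai [9] removes the logarithm in fixed dimension. A dimension-free version in $L^2(P)$ can be derived from the Gram–Schmidt walk [11]. Claim C.1 is a short direct proof of the form we need.

- Combining that rate with parameter counting gives $1/n^2+nk\ln l/l$, and so $(k\ln l/l)^{2/3}$ at the best $n$. Together with $l^{-1/2}$, this is the strongest bound we know how to read off from the literature. Theorem 4.1 removes the factor $(\ln l)^{2/3}$, reduces $k^{2/3}$ to $(k\Lambda)^{1/3}$, and remains valid for all larger $n$. Our contribution is this estimation bound, together with the lower bound.

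- For inputs in a fixed compact set, Gaussian kernel methods achieve $1/l$ up to a power of $\ln l$ that grows with $k$ [12]. Those bounds depend on the set. Theorem 4.2 shows that they cannot hold uniformly over the distributions allowed in [1].

- Several ideas in the proofs come from earlier work.
  - Smola, Williamson and Schölkopf [13] used kernel eigenvalues to study convex combinations of kernels.
  - Removing a subspace before applying $\ell_1$ duality appears in the analysis of the Lasso [14].
  - The link between small-ball probabilities and complexity is due to Kuelbs and Li [15].
  - Division into cubes and chaining over centers were used for kernel discrepancy in [9] and [10].
  - The descent in Claim C.3 is a perceptron-type argument [16].
  - The distant simplices in Claim D.1 follow the coreset lower bound of [8].

## 6 Implications of the Theorem in Practice

In this section $f_0\in\mathcal F$, $M=1$, and $\delta\le 1/8$ is fixed.

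### 6.1 Rate of Growth of n

The bound in [1] passes through a minimum as $n$ increases and then diverges. The same is true of every bound based on counting parameters. Theorem 4.1 shows that the worst-case rate does not deteriorate in this way. The constraint on $\sum|\beta_i|$ is enough to preserve it, even when $n$ is much larger than $l$.

### 6.2 Optimal Choice of n

The approximation term is dominated by the estimation term as soon as

$$n\ge\omega(k,l)^{-1/2}=\max\left\{\frac{l^{1/3}}{(k\Lambda)^{1/6}},\ l^{1/4}\right\}.$$

By Theorem 4.2, a network whose size is of smaller order cannot guarantee error $O(\omega)$, however it is trained.

To reach a small error $\epsilon$, it is enough to take

$$n=O(\epsilon^{-1/2}),\qquad l=O\left(\min\left\{\sqrt{k\ln(e+k)}\;\epsilon^{-3/2},\ \epsilon^{-2}\right\}\right).$$

Apart from the logarithm, both orders are necessary. The bound in [1] requires about $\epsilon^{-1}$ nodes and, up to logarithms, $k\epsilon^{-3}$ examples.

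## 7 Conclusion

For Gaussian networks of fixed width with bounded total weight, least squares has worst-case error of order $n^{-2}+l^{-2/3}$ in each fixed dimension. No estimator improves the second term, and no network with $n$ nodes improves the first. The cost of dimension is $k^{1/3}$, up to the factor $\Lambda^{1/3}$, until the rate reaches $l^{-1/2}$.

## A Notations

By rescaling $x$ and $y$, we take $\sigma=M=1$ in all proofs. The letter $C$ denotes an absolute constant that may change from line to line. The Euclidean norm is $|\cdot|$. The $\xi_i$ are independent standard normal variables, and the $\epsilon_i$ are independent uniform signs.

- $\mathcal H$ is the reproducing kernel Hilbert space of $G(x-t)$, with norm $\|\cdot\|$. Its elements are smooth. With the unitary Fourier transform,
$$\|f\|^2=(2\pi)^{-k/2}\int|\hat f(w)|^2e^{|w|^2/2}dw.\tag{2}$$

- $g_t=G(\cdot-t)$. We have $\langle f,g_t\rangle=f(t)$, $\|g_t\|=1$ and $\|g_s-g_t\|\le|s-t|$. Since $\lambda*G=\int g_t\,d\lambda(t)$, the class $\mathcal F$ lies in the unit ball of $\mathcal H$. In particular it is separable in the uniform norm, so the suprema below are measurable.

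- $S_Q=\int g_x\otimes g_x\,dQ(x)$, for a distribution $Q$ of the inputs. This operator is positive and has trace 1. Its eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and its quadratic form satisfy
$$\mu_j\le1/j,\qquad\langle S_Qf,f\rangle=\|f\|^2_{L^2(Q)}.\tag{3}$$

## B Some Useful Inequalities

We use the following published results. In the first two, $Z$ is a centered separable Gaussian process on a set $T$, with variance at most $\tau$ at every point.

**Dudley's inequality** [17]. If $\mathcal N(u)$ is the covering number of $T$ at radius $u$ for the metric $(E(Z(s)-Z(t))^2)^{1/2}$, then

$$E\sup_T|Z|\le C\sqrt\tau+C\int_0^{2\sqrt\tau}\sqrt{\ln\mathcal N(u)}\,du.$$

**Gaussian concentration** [17]. For $u>0$,
$$\Pr\Big(\sup_T|Z|>E\sup_T|Z|+u\Big)\le e^{-u^2/2\tau}.$$

**Gaussian correlation** (Royen [18]). For a standard Gaussian vector $\xi$ and countably many closed, convex, origin-symmetric sets $K_\alpha$,
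$$\Pr\Big(\xi\in\bigcap_\alpha K_\alpha\Big)\ge\prod_\alpha\Pr(\xi\in K_\alpha).$$

**Transportation** (Talagrand [19], applied to the Gaussian measure conditioned on $K$). For a closed set $K$,
$$E\,{\rm dist}(\xi,K)^2\le2\ln\frac1{\Pr(\xi\in K)}.$$

**Symmetrization, contraction and comparison** [17]. Call $E\sup_f|l^{-1}\sum_i\epsilon_if(x_i)|$ the Rademacher average of a class.

- The expected uniform deviation of empirical means from true means is at most twice this average.
- Composing each coordinate with an $L$-Lipschitz map that vanishes at 0 multiplies the average by at most $2L$.
- The average is at most $\sqrt{\pi/2}$ times its Gaussian analogue.

**Theorem B.1** (Bartlett, Bousquet and Mendelson [5], a case of their Theorem 3.3) *Let $\mathcal A$ be a class of functions with values in $[-4,4]$, such that ${\rm Var}[a]\le16E[a]$ for all $a\in\mathcal A$. Suppose that, for some $r^*>0$ and all $r\ge r^*$,*

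$$16\,E\sup_{a\in\mathcal A:\ 16E[a]\le r}\ \frac1l\sum_{i=1}^l\epsilon_ia(x_i,y_i)\le\sqrt{r^*r}.$$

*Let $\hat E$ denote the empirical mean, and let $\Delta=C(r^*+\ln(2/\delta)/l)$. With probability at least $1-\delta$, every $a\in\mathcal A$ satisfies*

$$E[a]\le2\hat E[a]+\Delta,\qquad\hat E[a]\le\tfrac32E[a]+\Delta.$$

**Testing** [20]. If two distributions have Kullback–Leibler divergence $D$, the average of the two error probabilities of any test between them is at least $\frac12(1-\sqrt{D/2})$. It is also at least $\frac14e^{-D}$.

## C Proof of the Main Theorem

We bound the approximation error first and the estimation error second, and then combine them.

### C.1 Bounding the approximation error

**Claim C.1** *For every $f\in\mathcal F$ and $n\ge1$,*
$$\inf_{h\in H_n}I[h]\le I[f]+\frac{98}{n^2}.$$

**Proof:** If $n\le4$, take $h=0$, for which $I[h]\le1$. Otherwise put $q=\lfloor(n-2)/3\rfloor$, so that $q\ge n/7$.

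The function $f$ is the mean of a random element of $\{0\}\cup\{\pm g_t:t\in R^k\}$. It is therefore a limit in $\mathcal H$, and so a uniform limit, of averages of such elements. Hence we may assume that $f=N^{-1}\sum_{j=1}^Nh_j$, with each $h_j$ in this set and $N\ge q$.

For $z\in[0,1]^N$ let $u_z=\sum_jz_jh_j-qf$. Consider the polytope defined by the following $q+1$ affine constraints:

- $\sum_jz_j=q$;
- $E[(y-f(x))u_z(x)]=0$;
- $u_z$ is orthogonal to the first $q-1$ eigenvectors of $S_P$.

It contains the point $z^0=(q/N,\dots,q/N)$, at which $u_{z^0}=0$. Let $z$ minimize

$$\Psi(z)=\|u_z\|^2+2\sum_jz_j(1-z_j)$$

over the polytope. Then $\|u_z\|^2\le\Psi(z^0)\le2q$.

Suppose that $s$ coordinates of $z$ lie strictly between 0 and 1. The directions $v$ that are supported on these coordinates and preserve the constraints form a space of dimension at least $s-q-1$. In each such direction the second derivative of $\Psi$ is nonnegative, which means

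$$\Big\|\sum_jv_jh_j\Big\|^2\ge2|v|^2.$$

The Gram matrix of the corresponding $s$ vectors $h_j$ has trace at most $s$. Thus $2(s-q-1)\le s$, that is, $s\le2q+2$.

At most $q$ further coordinates equal 1. So $h=q^{-1}\sum_jz_jh_j$ has at most $3q+2\le n$ nonzero terms, and $h\in H_n$. Since $h-f=u_z/q$, the last two constraints and (3) give

$$I[h]-I[f]=\frac{\|u_z\|^2_{L^2(P)}}{q^2}\le\frac{\|u_z\|^2}{q^3}\le\frac2{q^2}\le\frac{98}{n^2}.\qquad\square$$

### C.2 Bounding the estimation error

We will separate the first $m$ eigendirections of the empirical operator from the rest. The rest defines a Gaussian process indexed by the center $t$. Its supremum typically grows with $m$. We show, however, that it stays below $C\sqrt{k\Lambda}$ with probability at least $e^{-m}$, and that this is enough.

In Claims C.2 to C.6, $m\ge1$ and $\Sigma=\sum_j\nu_j\,\varphi_j\otimes\varphi_j$ is a positive operator of finite rank on $\mathcal H$. The $\varphi_j$ are orthonormal, and

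$$\|\Sigma\|_{\rm op}\le1,\qquad{\rm tr}\,\Sigma\le m.\tag{4}$$

Put

$$Z(t)=\sum_j\sqrt{\nu_j}\,\xi_j\varphi_j(t),\qquad v(t)=E[Z(t)^2]=\langle\Sigma g_t,g_t\rangle.$$

By (4), $v(t)\le1$ and $E(Z(s)-Z(t))^2\le|s-t|^2$.

**Claim C.2** *Suppose that $T$ is covered by $N$ Euclidean balls of radius $R\ge1$, and that $v\le\tau\le1$ on $T$. Then*

$$E\sup_T|Z|\le C\sqrt{\tau\,\big(k\ln(2R/\tau)+\ln N\big)}.$$

**Proof:** The metric of $Z$ is dominated by the Euclidean metric. Hence $\mathcal N(u)\le N(CR/u)^k$ for $u\le2$. Insert this in Dudley's inequality. $\square$

The next claim uses the form of the Gaussian to confine the points of large variance to small balls.

**Claim C.3** *Let $0<\tau\le1$ and $0<\eta\le1/2$. Let $J$ be a positive integer with $\eta^J\le\tau/(16m)$, and put*

$$R^2=2\ln(2m/\tau),\qquad R_0^2=2J+2\ln(4/\tau).$$

*Then $T_\tau=\{t:v(t)\ge\tau\}$ can be covered by at most $(17m/\tau)^{1+R^4/\eta^2}$ balls of radius $R_0$.*

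**Proof:** We begin with a counting argument. Suppose that $u_1,\dots,u_N$ have norm at most 1, that $\langle\Sigma u_i,u_i\rangle\ge\theta$, and that $|\langle u_i,u_j\rangle|\le\theta/(2m)$ for $i\ne j$. Their Gram matrix has operator norm at most $1+N\theta/(2m)$, and so does $\sum_iu_i\otimes u_i$. Therefore

$$N\theta\le{\rm tr}\Big(\Sigma\sum_iu_i\otimes u_i\Big)\le m+\frac{N\theta}2,\qquad\text{so}\qquad N\le\frac{2m}\theta.\tag{5}$$

*Step 1: a coarse cover.* If $|s-t|\ge R$, then $0\le\langle g_s,g_t\rangle\le\tau/(2m)$. By (5), an $R$-separated subset of $T_\tau$ has at most $2m/\tau$ points. The balls of radius $R$ around a maximal such subset cover $T_\tau$.

*Step 2: few nearly orthogonal directions.* Fix $c\in R^k$. Call a set of vectors $\{h_1,\dots,h_N\}\subset R^k$ *admissible at $c$* if

$$c+h_i\in T_\tau,\qquad R_0\le|h_i|\le R,\qquad|h_i\cdot h_j|\le\eta\quad(i\ne j).$$

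We show that an admissible set has $N\le8m/\tau$. Because

$$\langle g_{c+h},g_{c+h'}\rangle=e^{-(|h|^2+|h'|^2)/2}\sum_{d\ge0}\frac{(h\cdot h')^d}{d!},$$

the map $g_{c+h}\mapsto e^{-|h|^2/2}\big(h^{\otimes d}/\sqrt{d!}\big)_{d\ge0}$ extends to a linear isometry of $\mathcal H$ into $\bigoplus_d(R^k)^{\otimes d}$. Identify $\mathcal H$ with its image, and extend $\Sigma$ by zero on the orthogonal complement. Both (4) and (5) remain valid.

Let $u_i$ be the part of $g_{c+h_i}$ in degrees $d\ge J$. The discarded part has squared norm

$$e^{-|h_i|^2}\sum_{d<J}\frac{|h_i|^{2d}}{d!}\le2^Je^{-|h_i|^2}\sum_{d\ge0}\frac{(|h_i|^2/2)^d}{d!}=2^Je^{-|h_i|^2/2}\le\frac\tau4.$$

It follows that $\|\Sigma^{1/2}u_i\|\ge\sqrt\tau-\sqrt\tau/2=\sqrt\tau/2$. For $i\ne j$,

$$|\langle u_i,u_j\rangle|\le\sum_{d\ge J}\eta^d\le2\eta^J\le\frac{\tau}{8m}.$$

Now (5), with $\theta=\tau/4$, gives $N\le8m/\tau$. For each $c$, fix a maximal admissible set $\mathcal L(c)$, which may be empty.

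*Step 3: moving the centers.* Suppose that $t\in T_\tau$ and $R_0<|t-c|\le R$. Then some $h\in\mathcal L(c)$ satisfies $|(t-c)\cdot h|>\eta$. Indeed, if $t-c\in\mathcal L(c)$ we take $h=t-c$, and otherwise such an $h$ exists by maximality.

With the appropriate sign, the point $c'=c\pm\eta h/R^2$ satisfies

$$|t-c'|^2\le|t-c|^2-\frac{2\eta^2}{R^2}+\frac{\eta^2|h|^2}{R^4}\le|t-c|^2-\frac{\eta^2}{R^2}.$$

Starting from a center of Step 1 within distance $R$ of $t$, we therefore come within distance $R_0$ of $t$ after at most $R^4/\eta^2$ moves.

There are at most $2m/\tau$ starting points. At each stage we either stop or make one of at most $16m/\tau$ moves, and the available moves depend only on the current center. The number of centers that can be reached is thus at most

$$\frac{2m}\tau\Big(1+\frac{16m}\tau\Big)^{R^4/\eta^2}\le\Big(\frac{17m}\tau\Big)^{1+R^4/\eta^2}.\qquad\square$$

**Claim C.4** *For every unit cube $Q\subset R^k$,*
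$$E\sup_Q|Z|\le C\sqrt{k\Lambda(k,m)}.$$

**Proof:** Write $p=\ln m/\ln2k$ and $\Lambda=\Lambda(k,m)$. Claim C.2, with $N=\tau=1$ and $R=\sqrt k$, gives the bound $C\sqrt{k\ln2k}$. This suffices if $k\le16$ or $p\ge k^{1/12}$, because in those cases $\ln2k\le C\Lambda$.

Assume now that $k>16$ and $p<k^{1/12}$, so that $\Lambda=\ln(e+p)$. Let $\tau=2^{-i}$ with $1\le i\le\lceil\log_2k\rceil$. Then $\tau\ge1/(2k)$, and

$$\ln(17m/\tau)\le C(1+p)\ln k.$$

Apply Claim C.3 with

$$\eta=k^{-1/4},\qquad J=\left\lceil\frac{4\ln(16m/\tau)}{\ln k}\right\rceil\le C(1+p).$$

It covers $T_\tau$ by $N$ balls of radius $R_0$, where

$$R_0^2\le C(1+p+i),\qquad\ln N\le C\sqrt k\,(1+p)^3\ln^3k\le Ck^{3/4}\ln^3k\le Ck.$$

Claim C.2 then gives

$$E\sup_{\{t:\ 2^{-i}\le v(t)\le2^{1-i}\}}|Z|\le C\sqrt{2^{-i}k(\Lambda+i)}.$$

The sum of these bounds over $i$ is at most $C\sqrt{k\Lambda}$. On the rest of $Q$ we have $v\le1/k$, and Claim C.2 with $N=1$ and $R=\sqrt k$ bounds its contribution by $C\sqrt{\ln2k}$. $\square$

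To pass from one cube to the whole space, let $Q_\alpha=\alpha+[0,1]^k$ for $\alpha\in\mathbb Z^k$, and put $v_\alpha=\sup_{Q_\alpha}v$.

**Claim C.5** $\ \sum_\alpha v_\alpha\le e^{2k}m$.

**Proof:** A smooth function of one variable satisfies $\sup_{[0,1]}\psi^2\le2\int_0^1(\psi^2+\psi'^2)$. Applying this in each variable to $f\in\mathcal H$ gives

$$\sup_{Q_\alpha}f^2\le2^k\sum_{B\subset\{1,\dots,k\}}\int_{Q_\alpha}(\partial_Bf)^2,$$

where $\partial_B$ differentiates once in each variable of $B$. Sum over $\alpha$, and use Plancherel's identity, the inequality $1+s\le2e^{-1/2}e^{s/2}$, and (2):

$$\sum_\alpha\sup_{Q_\alpha}f^2\le2^k\int\prod_{i=1}^k(1+w_i^2)\,|\hat f(w)|^2dw\le\big(4\sqrt{2\pi/e}\big)^k\|f\|^2\le e^{2k}\|f\|^2.$$

The claim follows because $v=\sum_j\nu_j\varphi_j^2$ and $\sum_j\nu_j\le m$. $\square$

**Claim C.6** *There is a number $D\le C\sqrt{k\Lambda(k,m)}$ such that*

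$$\Pr\Big(\sup_{t\in R^k}|Z(t)|\le D\Big)\ge e^{-m}.$$

**Proof:** Let $D$ be the bound of Claim C.4 plus $\sqrt{4k+2}$, and let $p_\alpha=\Pr(\sup_{Q_\alpha}|Z|>D)$. If $v_\alpha=0$, then $p_\alpha=0$. Otherwise Gaussian concentration gives

$$p_\alpha\le e^{-(2k+1)/v_\alpha}\le e^{-(2k+1)}e^{-(1/v_\alpha-1)}\le e^{-(2k+1)}v_\alpha,$$

where we used $v_\alpha\le1$. Thus every $p_\alpha\le1/2$, and $\sum_\alpha p_\alpha\le m/e$ by Claim C.5.

Each event $\{\sup_{Q_\alpha}|Z|\le D\}$ is a closed, convex, symmetric condition on $\xi$. By the Gaussian correlation inequality, their intersection has probability at least

$$\prod_\alpha(1-p_\alpha)\ge e^{-2\sum_\alpha p_\alpha}\ge e^{-m}.\qquad\square$$

We now return to the data. For given inputs $x_1,\dots,x_l$, write $\|f\|_l^2=l^{-1}\sum_if(x_i)^2$.

**Claim C.7** *For any inputs, any $\mathcal F'\subset\mathcal F$ and any integer $1\le m\le l$,*

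$$E_\xi\sup_{f\in\mathcal F'}\Big|\frac1{\sqrt l}\sum_{i=1}^l\xi_if(x_i)\Big|\le\sqrt{3m}\,\sup_{f\in\mathcal F'}\|f\|_l+C\sqrt{\frac{k\Lambda(k,l)}m}.$$

**Proof:** Let $S$ be the operator $S_Q$ for the empirical distribution of the inputs. It has rank at most $l$. Let $(\mu_j,\varphi_j)_{j\le l}$ be its leading eigenpairs, and put

$$b(f)=\big(\sqrt{\mu_j}\,\langle f,\varphi_j\rangle\big)_{j\le l}\in R^l.$$

Then $|b(f)|=\|f\|_l$. The process in the claim has the same law as $f\mapsto\xi\cdot b(f)$, since both are centered Gaussian with covariance $\langle Sf,f'\rangle$.

By (3), the operator $\Sigma=m\sum_{j>m}\mu_j\,\varphi_j\otimes\varphi_j$ satisfies (4). Take $D$ from Claim C.6, and define the closed convex set

$$K=\Big\{w\in R^l:\ w_1=\dots=w_m=0,\ \ \sup_t\Big|\sum_{j>m}w_j\sqrt{\mu_j}\,\varphi_j(t)\Big|\le\frac D{\sqrt m}\Big\}.$$

Let $w$ be the point of $K$ nearest to $\xi$. The first $m$ coordinates contribute $m$ to $E|\xi-w|^2$. The others contribute at most $2m$, by Claim C.6 and the transportation inequality. So $E|\xi-w|\le\sqrt{3m}$.

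For $f=\lambda*G\in\mathcal F$ we have $\langle f,\varphi_j\rangle=\int\varphi_j\,d\lambda$. Hence

$$|w\cdot b(f)|=\Big|\int\sum_{j>m}w_j\sqrt{\mu_j}\,\varphi_j(t)\,d\lambda(t)\Big|\le\frac D{\sqrt m}.$$

It follows that $|\xi\cdot b(f)|\le|\xi-w|\,\|f\|_l+D/\sqrt m$. Take the supremum and the expectation, and use $\Lambda(k,m)\le\Lambda(k,l)$. $\square$

**Claim C.8** *Let $\omega=\omega(k,l)$ and $\mathcal F_r=\{f\in\mathcal F:\|f\|^2_{L^2(P)}\le r\}$. For every $r\ge\omega$,*

$$\phi(r):=E\sup_{f\in\mathcal F_r}\Big|\frac1l\sum_{i=1}^l\epsilon_if(x_i)\Big|\le C\sqrt{r\omega}.$$

**Proof:** Since $\mathcal F$ lies in the unit ball of $\mathcal H$,

$$\phi(r)\le E\Big\|\frac1l\sum_i\epsilon_ig_{x_i}\Big\|\le l^{-1/2}.$$

This proves the claim when $\omega=l^{-1/2}$.

Otherwise $\omega^3=k\Lambda(k,l)/l^2$ and $1\le l\omega\le\sqrt l$. Take $m=\lceil l\omega\rceil$. Then

$$m\le l,\qquad \frac ml\le2\omega,\qquad\frac{k\Lambda(k,l)}{ml}\le\omega^2.$$

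Comparison with the Gaussian average, followed by Claim C.7, gives

$$\phi(r)\le C\sqrt\omega\,\Big(E\sup_{\mathcal F_r}\|f\|_l^2\Big)^{1/2}+C\omega.$$

Functions in $\mathcal F$ are bounded by 1, so symmetrization and contraction give $E\sup_{\mathcal F_r}\|f\|_l^2\le r+8\phi(r)$. Consequently

$$\phi(r)\le C\sqrt{r\omega}+C\sqrt{\omega\,\phi(r)}+C\omega.$$

The middle term is at most $\phi(r)/2+C\omega$. Since $\omega\le\sqrt{r\omega}$, the claim follows. $\square$

### C.3 Bounding the generalization error

**Proof of Theorem 4.1:** The risk $I$ has a minimizer $f^*$ in $\mathcal F$. Indeed, a minimizing sequence of measures has a weak-$*$ convergent subsequence, whose limit has total variation at most 1. Since $G$ vanishes at infinity, the convolutions converge pointwise, and dominated convergence applies.

For $f\in\mathcal F$ put

$$a_f(x,y)=(y-f(x))^2-(y-f^*(x))^2.$$

This function takes values in $[-4,4]$, and $|a_f|\le4|f-f^*|$. Because $\mathcal F$ is convex and $f^*$ minimizes $I$ on it,

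$$E[a_f]=I[f]-I[f^*]\ge\|f-f^*\|^2_{L^2(P)}.$$

Hence ${\rm Var}[a_f]\le16E[a_f]$.

If $16E[a_f]\le r$, then $(f-f^*)/2\in\mathcal F_r$. Moreover, $a_f(x_i,y_i)$ is a 4-Lipschitz function of $f(x_i)-f^*(x_i)$ on the relevant interval, and it vanishes at 0. Contraction and Claim C.8 therefore verify the hypothesis of Theorem B.1, with $r^*$ a sufficiently large absolute multiple of $\omega(k,l)$.

Consider the event of that theorem, which does not depend on $n$. Let $\hat f_{n,l}$ minimize $I_{\rm emp}$ over $H_n$ to within $\kappa$. Since $H_n\subset\mathcal F$,

$$
\begin{aligned}
I[\hat f_{n,l}]-I[f^*]&\le2\inf_{h\in H_n}\hat E[a_h]+2\kappa+\Delta\\
&\le3\inf_{h\in H_n}E[a_h]+2\kappa+3\Delta\\
&\le\frac{294}{n^2}+2\kappa+C\Big(\omega(k,l)+\frac{\ln(2/\delta)}l\Big).
\end{aligned}
$$

The last step is Claim C.1 applied to $f^*$. By (1), this is the assertion of the theorem. $\square$

## D Proof of the Lower Bound

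We give a distribution for each of the three terms. Choosing the one for the largest term proves Theorem 4.2.

We will use one computation twice. Let $0<\gamma\le1/3$. The two laws on $\{-1,1\}$ with means $\gamma$ and $-\gamma$ have Kullback–Leibler divergence

$$\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2.\tag{6}$$

### D.1 The number of examples

**Claim D.1** *Let $1\le d\le k$ and $N\ge1$ be integers, and let $\gamma=1/(3N\sqrt d)$. There are $Nd$ distinct points of $R^k$ on which every vector of values in $[-\gamma,\gamma]^{Nd}$ is attained by a function in $\mathcal F$.*

**Proof:** Let $e_1,\dots,e_d$ be coordinate vectors. For a large number $L$, put

$$z_\alpha=\alpha Le_1,\qquad x_{\alpha i}=z_\alpha+e_i\qquad(1\le\alpha\le N,\ 1\le i\le d).$$

Given signs $s=(s_{\alpha i})$, define

$$u_\alpha=\frac1{\sqrt d}\sum_is_{\alpha i}e_i,\qquad f_s=\frac1{2N}\sum_\alpha\big(g_{z_\alpha+u_\alpha}-g_{z_\alpha-u_\alpha}\big)\in\mathcal F.$$

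We have $|e_i\mp u_\alpha|^2=2\mp2s_{\alpha i}/\sqrt d$. Therefore, as $L\to\infty$,

$$s_{\alpha i}f_s(x_{\alpha i})\longrightarrow\frac{\sinh(d^{-1/2})}{eN}>\gamma.$$

Fix $L$ so large that the left side exceeds $\gamma$ for all $s$, $\alpha$ and $i$. Given $w\in R^{Nd}$, choosing $s$ to be the signs of $w$ gives

$$\sum_{\alpha,i} w_{\alpha i}f_s(x_{\alpha i})\ge\gamma\sum_{\alpha,i}|w_{\alpha i}|.$$

So the convex hull of the value vectors of the $f_s$ has support function at least that of the cube, and it contains the cube. Since $\mathcal F$ is convex, the claim follows. $\square$

Choose

$$d=\min\{k,\lfloor\sqrt l\rfloor\},\qquad N=\lceil(l/d^2)^{1/3}\rceil\le2(l/d^2)^{1/3}.$$

Let $x$ be uniform on the points of Claim D.1. For each sign vector $s$, let $y\in\{-1,1\}$ have conditional mean $\gamma s_{\alpha i}$ at $x_{\alpha i}$. By the claim, each of these distributions has a regression function in $\mathcal F$.

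If two sign vectors differ in one place, then by (6) the laws of the samples have divergence at most

$$\frac{3l\gamma^2}{Nd}=\frac l{3N^3d^2}\le\frac13.$$

Draw $s$ uniformly, and guess $s_{\alpha i}$ by the sign of $\tilde f(x_{\alpha i})$, breaking ties arbitrarily. By the testing inequality, each guess is wrong with probability at least $1/4$. The fraction $W\in[0,1]$ of wrong guesses thus has mean at least $1/4$, which implies $\Pr(W\ge1/8)\ge1/7$.

The generalization error is at least $\gamma^2W$. Hence for some fixed $s$, with probability at least $1/7>\delta$,

$$\|f_0-\tilde f\|^2_{L^2(P)}\ge\frac{\gamma^2}8\ge\frac{d^{1/3}}{288\,l^{2/3}}\ge\frac1{400}\min\left\{\frac{k^{1/3}}{l^{2/3}},\frac1{\sqrt l}\right\}.$$

### D.2 The confidence

Let $x=0$ with probability 1, and let $y\in\{-1,1\}$ have mean $\gamma$ or $-\gamma$, where

$$\gamma^2=\frac19\min\Big\{1,\frac{\ln(1/\delta)}l\Big\}.$$

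The regression functions $\pm\gamma G$ belong to $\mathcal F$. By (6), the two laws of the sample have divergence at most $\frac13\ln(1/\delta)$. Under one of them, the sign of $\tilde f(0)$ is wrong with probability at least $\frac14\delta^{1/3}$, and this is at least $\delta$ because $\delta\le1/8$. When the sign is wrong, the error is at least $\gamma^2$.

### D.3 The number of nodes

Take $2n$ points $z_1,\dots,z_{2n}$ at mutual distances at least $L$, where $e^{-L^2/8}\le1/(4n)$. Let $x$ be uniform on them, and let

$$y=f_0(x),\qquad f_0=\frac1{2n}\sum_{j=1}^{2n}g_{z_j}\in\mathcal F.$$

Then $f_0(z_j)\ge1/(2n)$ for every $j$.

Let $h\in H_n$. Each of its centers is at distance less than $L/2$ from at most one $z_j$. At least $n$ of the points are therefore at distance at least $L/2$ from every center, and at those points $|h|\le1/(4n)$. Consequently, for every $h\in H_n$,

$$\|f_0-h\|^2_{L^2(P)}\ge\frac12\Big(\frac1{4n}\Big)^2=\frac1{32n^2}.$$

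This completes the proof of Theorem 4.2. $\square$
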